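# COERCIVE CONVEX PROCESSES WITHOUT REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

A continuous linear operator from a real Banach space into its dual, coercive on a closed convex cone, determines a convex process. In a reflexive space this process is surjective and hence open. We first find, in an arbitrary Banach space, the best rate of openness guaranteed by the coercivity constant and the skew part of the operator. It follows that all such processes are surjective exactly when every skew operator into the dual is weakly compact. We then determine which systems of obstructions to weak compactness occur in spaces of finite codimension in their bidual. In particular, we obtain a separable space $X$ in which all such processes are surjective, although this fails in $X\times X$.

## 1. OPENNESS

### 1.1 Motivation

Let $X$ be a non-zero real Banach space with closed unit ball $B_X$. Let $K\subset X$ be a closed convex cone with dual cone $K^+\subset X^*$. All operators are continuous and linear. We identify an operator $T:X\to X^*$ with the bilinear form $T(x,y)=(Tx)(y)$. Suppose that $T$ is *coercive on $K$*, that is,

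$$T(x,x)\ge c\|x\|^2\qquad(x\in K)\tag{1.1}$$

for some $c>0$, and set

$$H(x)=\begin{cases}Tx-K^+,&x\in K,\\ \emptyset,&x\notin K.\end{cases}\tag{1.2}$$

Then $H$ is a closed convex process. It is surjective when the system $x\in K$, $Tx-f\in K^+$ is consistent for every $f\in X^*$. By the open mapping theorem for convex relations (Borwein (1981), Theorem 8), this happens exactly when the *rate of openness*

$$\rho(H)=\sup\{r\ge0\mid rB_{X^*}\subset H(B_X)\}\tag{1.3}$$

is positive.

In Example 3 of Borwein (1981), the theorem of Lions and Stampacchia is invoked to show that $H$ is surjective when $X$ is reflexive. This supplies open constraints for which Slater's condition need not hold. Let us say that $X$ has *property (LS)* if $H$ is surjective for every pair $(T,K)$ satisfying (1.1). Our question is: **which Banach spaces have (LS)?**

Coercivity on the whole space forces $X$ to be isomorphic to a Hilbert space, but every space has non-trivial cones with coercive operators. Some restriction on $X$ is needed.

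*Example 1:* Let $K$ be the positive cone of $\ell_1$ and let $(Tx)_i=\sum_{j\ge i}x_j$. Then (1.1) holds with $c=\frac12$. Each $Tx$ is a null sequence, so $(1,1,\dots)$ is not in the range of $H$. Up to a scalar factor, the skew part of $T$ is the operator of Gossez (1972).

We shall see that (LS) holds exactly when every *skew* operator from $X$ to $X^*$ is weakly compact. One then wants to know whether this is merely the familiar *property (w)*, or Arens regularity, which asks that *every* operator from $X$ to $X^*$ be weakly compact. It is not. This follows from our main result, Theorem 5, which occupies Section 2.

### 1.2 The Defect of an Operator

Write $T^t(x,y)=T(y,x)$. The symmetric and skew parts of $T$ are $\frac12(T+T^t)$ and $\frac12(T-T^t)$. Following Arens (1951), extend $T$ to $X^{**}$ by

$$\overline T(k,l)=k(T^*l),$$

where $T^*:X^{**}\to X^*$ is the adjoint. This form is weak\* continuous in $k$. For $x\in X$ one has $\overline T(x,l)=l(Tx)$, which is weak\* continuous in $l$. The *defect* of $T$ is

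$$d_T(k,l)=\overline T(k,l)-\overline{T^t}(l,k).$$

Thus if $x_i\to k$ and $y_j\to l$ in the weak\* topology, with $x_i,y_j\in X$, then

$$d_T(k,l)=\lim_i\lim_jT(x_i,y_j)-\lim_j\lim_iT(x_i,y_j).\tag{1.4}$$

The following facts are standard.

**PROPOSITION 1:**

*(a) $d_{T^t}=-(d_T)^t$. Hence a symmetric operator has a skew defect, while a skew operator $A$ has a symmetric defect with $d_A(k,k)=2\overline A(k,k)$.*

*(b) $d_T(k,l)=0$ if $k$ or $l$ lies in $X$. Hence $d_T$ is a form on $X^{**}/X$.*

*(c) $T$ is weakly compact if and only if $d_T=0$.*

PROOF: Part (a) is immediate from the definition. For $x\in X$, both $\overline T(x,l)$ and $\overline{T^t}(l,x)$ equal $l(Tx)$. With (a) this gives (b). By (b) and weak\* density, $d_T=0$ exactly when each $\overline T(k,\cdot)$ is weak\* continuous. This says that $T^*$ is weak\*-to-weak continuous, which is Gantmacher's criterion for weak compactness of $T$. □

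### 1.3 The Rate of Openness

Let $K^{++}=\{k\in X^{**}\mid k\ge0\text{ on }K^+\}$. The averaging argument in the next lemma is of the kind used for polynomials on a ball by Davie and Gamelin (1989).

**LEMMA 2:**

*(a) Every $k\in K^{++}$ with $\|k\|\le1$ lies in the weak\* closure of $K\cap B_X$.*

*(b) If $P$ is symmetric, $c\ge0$, and $P(x,x)\ge c\|x\|^2$ on $K$, then $\overline P(k,k)\ge c\|k\|^2$ on $K^{++}$.*

PROOF: (a) Suppose that $f\in X^*$ and $f\le1$ on $K\cap B_X$. Then $f\le\|\cdot\|$ on $K$, and the Hahn-Banach theorem gives $g\in B_{X^*}$ with $g-f\in K^+$. Hence $k(f)\le k(g)\le1$. The bipolar theorem now applies.

(b) Let $\|k\|=1$, $0<\varepsilon<1$ and $\pi=\overline P(k,k)$. Pick $f\in B_{X^*}$ with $k(f)>1-\varepsilon$. Choose $x_1,x_2,\dots$ in $K\cap B_X$ successively so that

$$f(x_j)>1-\varepsilon,\qquad \overline P(x_j,k)<\pi+\varepsilon,\qquad P(x_i,x_j)<\pi+\varepsilon\quad(i<j).$$

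This is possible by (a), since at each stage the conditions on $x_j$ describe a weak\* neighbourhood of $k$. Let $x$ be the mean of $x_1,\dots,x_N$. By the symmetry of $P$,

$$c(1-\varepsilon)^2\le P(x,x)\le\frac{\|P\|}N+\Big(1-\frac1N\Big)(\pi+\varepsilon).$$

Let $N\to\infty$ and then $\varepsilon\to0$. □

For a skew operator $A$ put

$$\mu(A)=\sup\{-\overline A(k,k)\mid k\in X^{**},\ \|k\|=1\}.\tag{1.5}$$

Taking $k\in X$ shows that $\mu(A)\ge0$.

**THEOREM 3:** *Fix a skew operator $A:X\to X^*$ and $c>0$. Consider all pairs $(T,K)$ such that $T$ has skew part $A$ and (1.1) holds with this $c$.*

*(a) The infimum of $\rho(H)$ over these pairs is $\max\{c-\mu(A),0\}$.*

*(b) If $c<\mu(A)$, there is such a pair for which the range of $H$ is not dense. The symmetric part of $T$ may be taken positive semidefinite and of rank one.*

PROOF: For the lower bound we may suppose that $r=c-\mu(A)>0$. Let $k\in X^{**}$ have norm one, and consider its supremum over the convex set

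$$H(B_X)=T(K\cap B_X)-K^+.$$

If $k\notin K^{++}$, the supremum is infinite. Otherwise, writing $T=P+A$ and using Lemma 2, we find that it is at least

$$\sup_{x\in K\cap B_X}\overline T(x,k)\ge\overline T(k,k)=\overline P(k,k)+\overline A(k,k)\ge r.$$

By separation, $rB_{X^*}$ lies in the norm closure of $H(B_X)$. The image of a ball under a closed convex relation between Banach spaces is CS-closed, and so has the same interior as its closure (Borwein (1981), Proposition 6 and Theorem 7). Thus $\rho(H)\ge r$.

For the remaining assertions, fix a unit vector $k\in X^{**}$ and $\lambda>1$, and put $g=-\overline A(k,k)$. Choose $f\in X^*$ with $k(f)=1$ and $\|f\|\le\lambda$. Set

$$T(x,y)=A(x,y)+c\lambda^2f(x)f(y),$$

$$K=\{x\in X\mid \|x\|\le\lambda f(x),\ \ \overline A(x,k)\le-gf(x)\}.$$

Then (1.1) holds. Given $h\in K^+$, Helly's theorem provides $x\in X$ with $\|x\|\le\lambda$ which agrees with $k$ on the three functionals $f$, $A^*k$ and $h$. This $x$ lies in $K$, so $k(h)=h(x)\ge0$. Therefore $k\in K^{++}$, and

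$$k(y)\le\overline T(x,k)\le(c\lambda^2-g)f(x)\qquad(y\in H(x)).\tag{1.6}$$

Since $0\le f(x)\le\lambda\|x\|$ on $K$, we get $\rho(H)\le\lambda\max\{c\lambda^2-g,0\}$. Letting $\lambda\to1$ and $g\to\mu(A)$ proves (a). If $c<\mu(A)$, we may arrange that $c\lambda^2\le g$. Then (1.6) places the range of $H$ in a closed half-space, which proves (b). □

### 1.4 The Spaces with Property (LS)

Call a skew operator $A$ *admissible* if $H$ is surjective whenever $T$ has skew part $A$ and is coercive on $K$, whatever the constant.

**COROLLARY 4:**

*(a) A skew operator is admissible if and only if its defect is positive semidefinite.*

*(b) $X$ has (LS) if and only if every skew operator from $X$ to $X^*$ is weakly compact. In that case (1.1) implies $\rho(H)\ge c$.*

*(c) $X\times X$ has (LS) if and only if $X$ has (w).*

PROOF: By Theorem 3, $A$ is admissible exactly when $\mu(A)=0$. This is (a). Applying (a) to both $A$ and $-A$, and using Proposition 1, gives (b).

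A form on $X\times X$ is a sum of four forms, each induced by a form on $X$. So if $X$ has (w), then $X\times X$ has (w) and hence (LS). Conversely, for any form $T$ on $X$, the form

$$A((x,x'),(y,y'))=T(x,y')-T(y,x')$$

is skew, and $T(x,y')=A((x,0),(0,y'))$. Weak compactness of $A$ therefore implies that of $T$. □

*Example 2:* The spaces $c_0$, $L_\infty$ and $C(\Omega)$, for compact $\Omega$, have (w) (Grothendieck (1953)), and so have (LS). If $T$ is symmetric, (1.1) gives $\rho(H)\ge c$ in every Banach space.

The condition in (a) says that $A^*$ is monotone. Bauschke and Borwein (1999) showed that a continuous linear monotone operator has a monotone adjoint exactly when it is of Gossez's dense type. The class of spaces in (b) arises in that theory under the name *conjugate monotone*; see Bauschke (1996). Monotone operators with rank-one symmetric part and non-dense range are also familiar there; see Bauschke, Borwein, Wang and Yao (2012), Proposition 3.4 and Theorem 3.6. In Theorem 3(a), by contrast, $T$ need not be monotone, even on $K$.

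## 2. SPACES WITH PRESCRIBED DEFECTS

### 2.1 The Realization Theorem

Corollary 4 shows that our question is governed by the set

$$\mathcal D(X)=\{d_T\mid T:X\to X^*\text{ an operator}\}.$$

By Proposition 1, this is a linear space of forms on $X^{**}/X$ which is closed under transposition. Recall that $X$ is *quasi-reflexive of order $n$* if $\dim X^{**}/X=n<\infty$. For such spaces there is no further restriction on $\mathcal D(X)$.

**THEOREM 5:** *Let $n\ge1$, and let $\mathcal D$ be a linear space of bilinear forms on $\mathbb R^n$ which is closed under transposition. There are a separable Banach space $X$ and an isomorphism of $\mathbb R^n$ onto $X^{**}/X$ under which $\mathcal D(X)=\mathcal D$.*

The closest earlier results known to us are those of Leung (1993; 1996). He constructed quasi-reflexive spaces with (w). He also showed that the dual of James's space fails (w), although all its symmetric operators are weakly compact. These examples cover the case $n=1$. González, Saksman and Tylli (1995) study the analogous question of which operators on $X^{**}/X$ are induced by operators on $X$.

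We know of no earlier space which fails (w) while all its skew operators are weakly compact. Direct sums do not readily produce one, since a form pairing two summands can be made skew as easily as symmetric.

Our plan is to start from a space in which every defect occurs and to enlarge its unit ball until the unwanted forms become unbounded. The enlargement is an interpolation construction in the spirit of Davis, Figiel, Johnson and Pełczyński (1974). The wanted forms are kept bounded by the coding device of Maurey and Rosenthal (1977).

### 2.2 Enlarging the Unit Ball

Let $E$ be a separable quasi-reflexive space, and let $|\cdot|_0,|\cdot|_1,\dots$ be norms, each equivalent to the norm of $E$. Define the seminorm

$$|||x|||=\inf\Big\{\Big(\sum_j|x_j|_j^{3/2}\Big)^{2/3}\ \Big|\ x=\sum_jx_j\Big\},\tag{2.1}$$

where the sums are finite. Factor out its null space and complete. We call the resulting Banach space $\widetilde E$ the *enlargement* of $E$ by these norms, and write $\iota:E\to\widetilde E$ for the canonical operator.

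**LEMMA 6:**

*(a) $\widetilde E$ is separable and $\widetilde E^{**}=\widetilde E+\iota^{**}(E^{**})$.*

*(b) Suppose that a bilinear form $b$ on $E$ satisfies*

$$|b(x,y)|\le C\,2^{-|i-j|}|x|_i|y|_j\qquad(i,j\ge0).\tag{2.2}$$

*Then, for all finite sums,*

$$\Big|b\Big(\sum_ix_i,y\Big)\Big|\le3C\Big(\sum_i|x_i|_i^3\Big)^{1/3}|||y|||,\tag{2.3}$$

*and $b$ induces a form of norm at most $3C$ on $\widetilde E$.*

PROOF: (a) Separability is clear. Let $Z$ be the $\ell_{3/2}$-sum of the spaces $(E,|\cdot|_j)$. The map $(x_j)\mapsto\iota\sum x_j$ on finitely supported sequences extends to a contraction $Q:Z\to\widetilde E$. Since $Q(B_Z)$ is dense in the unit ball of $\widetilde E$, the operator $Q$ is surjective. Hence so is $Q^{**}$.

Now $Z^{**}$ is the $\ell_{3/2}$-sum of the biduals. Its finitely supported elements are norm dense, and $Q^{**}$ sends them into $\iota^{**}(E^{**})$. Thus $\widetilde E+\iota^{**}(E^{**})$ is dense in $\widetilde E^{**}$. It is also closed, being a finite-dimensional extension of $\widetilde E$.

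(b) For non-negative sequences $\xi$ and $\zeta$, Hölder's inequality on each diagonal gives

$$\sum_{i,j}2^{-|i-j|}\xi_i\zeta_j\le3\|\xi\|_3\|\zeta\|_{3/2}.$$

This yields (2.3). The last assertion follows from $\|\xi\|_3\le\|\xi\|_{3/2}$. □

From now on we use the same symbol for a vector and its image under $\iota$ or $\iota^{**}$.

### 2.3 Blocks

Let $J$ be James's space with exponent $3/2$. It consists of the real null sequences $u$ for which

$$\|u\|_J=\sup_{i_0<\dots<i_q}\Big(\sum_{p=1}^q|u_{i_p}-u_{i_{p-1}}|^{3/2}\Big)^{2/3}<\infty.$$

Let $s_i$ be the indicator of $\{1,\dots,i\}$. We use two classical facts.

(i) The $s_i$ span a dense subspace of $J$ and converge weak\* to an element $\sigma$ with $J^{**}=J\oplus\mathbb R\sigma$. See James (1950) and, for general exponents, Bellenot, Haydon and Odell (1989).

(ii) There is a constant $C$ such that $|\sum_iu_i(v_{i+1}-v_i)|\le C\|u\|_J\|v\|_J$ for all finitely supported $u,v$. This is the inequality of Young (1936), which applies because $\frac23+\frac23>1$.

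By (ii), the formula $a(u,v)=\sum_i(u_iv_{i+1}-u_{i+1}v_i)$ extends to a bounded skew form on $J$. Direct calculation gives

$$a(s_i,v)=v_i+v_{i+1}-v_1,\qquad a(s_i,s_j)=\operatorname{sgn}(j-i).\tag{2.4}$$

Put $\|u\|_*=\sup\{|a(u,v)|\mid\|v\|_J\le1\}$ and

$$|u|_m=\max\{2^{-m}\|u\|_J,\ 2^m\|u\|_*\}\qquad(m\ge0).$$

Let $F$ be the enlargement of $J$ by these norms. We have $|a(u,v)|\le\|u\|_*\|v\|_J\le2^{m'-m}|u|_m|v|_{m'}$. Since $a$ is skew, it follows that (2.2) holds for $a$ with $C=1$. By Lemma 6, $a$ has norm at most $3$ on $F$, and $F^{**}=F+\mathbb R\sigma$. The $s_i$ still converge weak\* to $\sigma$.

A *block of order $m$* is a set $I=\{i_1<\dots<i_{4M}\}$ of positive integers, where $M=64^m$. We associate with it the vectors

$$u_I=8^{-m}\sum_{p=0}^{M-1}(s_{i_{4p+3}}-s_{i_{4p+1}}),\qquad v_I=8^{-m}\sum_{p=0}^{M-1}(s_{i_{4p+4}}-s_{i_{4p+2}}).\tag{2.5}$$

Each occurrence of $w_I$ below stands for either $u_I$ or $v_I$.

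**LEMMA 7:**

*(a) $\|w_I\|_F\le2$ and $a(u_I,v_I)=2$.*

*(b) If $I$ and $I'$ have orders $m$ and $m'$, then $|a(w_I,w_{I'})|\le4\cdot2^{-|m-m'|}$.*

*(c) If $I_1,\dots,I_N$ have distinct orders and $|\lambda_t|\le1$, then*

$$\Big|a\Big(\sum_{t=1}^N\lambda_tw_{I_t},v\Big)\Big|\le6N^{1/3}\|v\|_F\qquad(v\in F).$$

PROOF: The sequence $8^mw_I$ is the indicator of $M$ disjoint intervals. Hence

$$\|w_I\|_J\le8^{-m}(2M)^{2/3}\le2\cdot2^m.$$

By (2.4), $8^ma(w_I,v)$ is made up of two sums, each of $M$ increments of $v$ over non-overlapping intervals. Hölder's inequality gives

$$\|w_I\|_*\le2\cdot8^{-m}M^{1/3}=2\cdot2^{-m}.$$

Thus $|w_I|_m\le2$. The norm bound in (a), and parts (b) and (c), now follow from (2.1), (2.2) and (2.3) respectively.

Finally, expand $a(u_I,v_I)$ by (2.4). Terms from different quadruples of $I$ cancel, and each of the $M$ quadruples contributes $2\cdot64^{-m}$. □

The next lemma shows that blocks of any prescribed order detect defects.

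**LEMMA 8:** *Let $b$ be a bounded form on $F$, let $\Phi\subset F^*$ be finite, and let $m\ge1$ and $\varepsilon>0$. There is a block $I$ of order $m$ with*

$$|b(u_I,v_I)-d_b(\sigma,\sigma)|<\varepsilon,\qquad |f(u_I)|,\ |f(v_I)|<\varepsilon\quad(f\in\Phi).$$

PROOF: Put $L^+=\lim_i\lim_jb(s_i,s_j)$ and $L^-=\lim_i\lim_jb(s_j,s_i)$. By (1.4), $d_b(\sigma,\sigma)=L^+-L^-$. Given $\gamma>0$, the existence of these iterated limits allows us to choose $i_1<\dots<i_{4M}$ successively so that

$$|b(s_{i_p},s_{i_q})-L^+|<\gamma,\qquad|b(s_{i_q},s_{i_p})-L^-|<\gamma\qquad(p<q),$$

and so that $|f(s_{i_p})-\sigma(f)|<\gamma$ for all $p$ and all $f\in\Phi$.

No diagonal term occurs in the expansion of $b(u_I,v_I)$. Replacing each value of $b$ by the corresponding limit costs at most $64^{-m}\cdot4M^2\gamma=4M\gamma$ in all. After this replacement, terms from different quadruples cancel, and each quadruple contributes

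$$64^{-m}(L^+-L^--L^++L^+).$$

The total is $L^+-L^-$. Also $|f(w_I)|\le2\cdot8^m\gamma$ for $f\in\Phi$. It remains to take $\gamma$ small. □

### 2.4 Chains

Fix $\mathcal D$ as in Theorem 5. Let $E=F^n$ with the maximum norm, and denote coordinates by superscripts. For $\theta\in\mathbb R^n$ write $\theta u=(\theta^1u,\dots,\theta^nu)$. Then $E^{**}=E+\{\theta\sigma\mid\theta\in\mathbb R^n\}$.

For a form $D=(D_{\alpha\beta})$ on $\mathbb R^n$, put $|D|=\sum|D_{\alpha\beta}|$ and

$$b_D(x,y)=\sum_{\alpha,\beta}D_{\alpha\beta}\,a(x^\alpha,y^\beta).$$

Thus $b_D(\theta u,\eta v)=D(\theta,\eta)a(u,v)$. The seminorm

$$\|x\|_\circ=\max_\alpha\ \sup\{|a(x^\alpha,v)|\mid\|v\|_F\le1\}$$

satisfies

$$\|x\|_\circ\le3\|x\|_E,\qquad |b_D(x,y)|,\ |b_D(y,x)|\le|D|\,\|x\|_\circ\|y\|_E.\tag{2.6}$$

Choose a finite non-empty family of linear functionals $\Lambda(D)=\sum\Lambda_{\alpha\beta}D_{\alpha\beta}$, with $|\Lambda_{\alpha\beta}|\le1$, whose common kernel is $\mathcal D$. The zero functional is allowed. We call these functionals *tests*.

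Put $r=n^2$. For a given test $\Lambda$, list the $r$ pairs $(\Lambda_{\alpha\beta}e_\alpha,e_\beta)$, where $e_1,\dots,e_n$ is the standard basis, and repeat the list periodically. This gives a sequence $(\theta_t,\eta_t)_{t\ge1}$ of period $r$, with $\theta_t,\eta_t\in[-1,1]^n$, such that

$$\sum_{t=1}^rD(\theta_t,\eta_t)=\Lambda(D)\tag{2.7}$$

for every form $D$.

The finite sequences of blocks, including the empty one, form a countable set. Fix an injection $\phi$ of this set into $\{2,4,8,\dots\}$. A *chain* is a sequence of blocks $(I_1,\dots,I_N)$ in which each $I_t$ has order $\phi(I_1,\dots,I_{t-1})$. The order of a block in a chain thus determines its position and all its predecessors.

Let $W(\Lambda,N)$ consist of all vectors of the two kinds

$$x=\sum_{t=1}^N\theta_tu_{I_t},\qquad y=\sum_{t=1}^N\eta_tv_{I_t},\tag{2.8}$$

as $(I_1,\dots,I_N)$ ranges over the chains of length $N$.

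**LEMMA 9:** *Let $z,z'\in W(\Lambda,N)$, and let $D\in\mathcal D$ with $|D|\le1$. Then, with $C_0=2r+8$,*

$$\|z\|_E\le2N,\qquad\|z\|_\circ\le6N^{1/3},\qquad|b_D(z,z')|\le C_0.$$

PROOF: The blocks of a chain have distinct orders, so the first two bounds follow from Lemma 7(a) and (c).

Let $z$ and $z'$ come from chains $(I_t)$ and $(I'_s)$ whose longest common initial segment has length $\tau$. Expand $b_D(z,z')$ as a sum over pairs $(t,s)$. Every coefficient arising from $D$ has modulus at most one.

Each ordered pair of orders occurs at most once. By Lemma 7(b), the terms in which $I_t$ and $I'_s$ have different orders contribute at most

$$8\sum_{1\le p<q}2^{-(2^q-2^p)}\le8\sum_{q\ge2}(q-1)2^{-2^{q-1}}<4.$$

If the orders are equal, the injectivity of $\phi$ forces $t=s\le\tau+1$. The term $t=s=\tau+1$, if present, contributes at most $4$.

There remain the terms $t=s\le\tau$, for which $I_t=I'_t$. If $z$ and $z'$ are of the same kind, these terms vanish because $a$ is skew. Otherwise, by Lemma 7(a), their sum is

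$$2\sum_{t\le\tau}D(\theta_t,\eta_t)\qquad\text{or}\qquad-2\sum_{t\le\tau}D^t(\theta_t,\eta_t).$$

Both $D$ and its transpose lie in $\mathcal D$, so by (2.7) every complete period sums to zero. What is left has modulus at most $2r$. □

### 2.5 A Proof of the Realization Theorem

*The space.* Let $\Lambda_1,\Lambda_2,\dots$ list each test infinitely often. Put $R_0=1$ and $R_j=2N_j$, where $N_1<N_2<\cdots$ are multiples of $r$ chosen successively so that

$$6N_j^{-1/15}R_i\le2^{-j}\qquad(0\le i<j).\tag{2.9}$$

Let $U_0=B_E$. For $j\ge1$, let $U_j$ be the closed absolutely convex hull of

$$N_j^{-2/5}\,W(\Lambda_j,N_j)\ \cup\ N_j^{-1}B_E.\tag{2.10}$$

By Lemma 9 and (2.6),

$$U_j\subset R_jB_E,\qquad\sup_{x\in U_j}\|x\|_\circ\le6N_j^{-1/15}\qquad(j\ge1).\tag{2.11}$$

The gauge $|\cdot|_j$ of $U_j$ is therefore an equivalent norm on $E$. Let $X$ be the enlargement of $E$ by these norms. By Lemma 6(a), $X$ is separable and

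$$X^{**}=X+\{\theta\sigma\mid\theta\in\mathbb R^n\},\tag{2.12}$$

where $\theta\sigma$ is the weak\* limit of $\theta s_i$.

*The quotient has dimension $n$.* By (2.6), (2.9) and (2.11), we have $\|x\|_\circ\le3\cdot2^{-j}|x|_j$ for all $j\ge0$. Hence $\|x\|_\circ\le6\|x\|_X$ for $x\in E$. For fixed $\alpha$, the functionals $g_j(x)=a(x^\alpha,s_j)$ thus define a bounded sequence in $X^*$. Let $g$ be a weak\* cluster point of it.

By (2.4), $g_j(\theta s_i)=\theta^\alpha\operatorname{sgn}(j-i)$. It follows that $(\theta\sigma)(g_j)=-\theta^\alpha$ for all $j$, while $(\theta\sigma)(g)=\theta^\alpha$. If $\theta\sigma\in X$, these values must agree, for every $\alpha$, and so $\theta=0$. With (2.12), this shows that $\theta\mapsto\theta\sigma+X$ is an isomorphism of $\mathbb R^n$ onto $X^{**}/X$.

*Every member of $\mathcal D$ is a defect.* Let $D\in\mathcal D$ with $|D|\le1$. If $i<j$, then (2.6), (2.9) and (2.11) give $|b_D|\le2^{-j}$ on $U_i\times U_j$ and on $U_j\times U_i$.

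On $U_j\times U_j$ we have $|b_D|\le C_0$. For $j=0$ this follows from (2.6). For $j\ge1$ it is enough to check pairs of vectors from (2.10). Lemma 9 applies if both lie in the first set, and (2.6) and (2.11) apply otherwise.

So (2.2) holds with $C=C_0$, and $b_D$ induces a bounded form on $X$. Since

$$b_D(\theta s_i,\eta s_j)=D(\theta,\eta)\operatorname{sgn}(j-i),$$

formula (1.4) shows that its defect is $2D$. Thus $\mathcal D\subset\mathcal D(X)$.

*Every defect is a member of $\mathcal D$.* Let $T$ be any bounded form on $X$, and put $\Delta(\theta,\eta)=d_T(\theta\sigma,\eta\sigma)$. Fix $j$, write $N=N_j$, and let $(\theta_t,\eta_t)$ be the sequence belonging to $\Lambda_j$. We build a chain adapted to $T$.

Suppose that $I_1,\dots,I_{t-1}$ have been chosen. Apply Lemma 8 with $m=\phi(I_1,\dots,I_{t-1})$, with $\varepsilon=N^{-2}$, with $b(u,v)=T(\theta_tu,\eta_tv)$, and with $\Phi$ consisting of the functionals

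$$v\mapsto T(\theta_su_{I_s},\eta_tv),\qquad u\mapsto T(\theta_tu,\eta_sv_{I_s})\qquad(s<t).$$

Let $I_t$ be the resulting block. By (1.4), $d_b(\sigma,\sigma)=\Delta(\theta_t,\eta_t)$.

After $N$ steps, form $x$ and $y$ as in (2.8). In the expansion of $T(x,y)$, the $t$-th diagonal term is within $N^{-2}$ of $\Delta(\theta_t,\eta_t)$, and every other term has modulus less than $N^{-2}$. By (2.7),

$$\Big|T(x,y)-\frac Nr\Lambda_j(\Delta)\Big|\le1.$$

On the other hand, (2.10) gives $\|x\|_X,\|y\|_X\le N^{2/5}$. Consequently

$$|\Lambda_j(\Delta)|\le r\big(\|T\|N_j^{-1/5}+N_j^{-1}\big).$$

Each test occurs for arbitrarily large $j$. So every test vanishes at $\Delta$, and $\Delta\in\mathcal D$. □

## 3. CONSEQUENCES FOR COERCIVE PROCESSES

### 3.1 Property (LS) Does Not Pass to Squares

**COROLLARY 10:** *There is a separable Banach space $X$, quasi-reflexive of order two, with the following properties.*

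*(a) Every skew operator from $X$ to $X^*$ is weakly compact, but some symmetric operator is not.*

*(b) Whenever (1.1) holds in $X$, the process (1.2) is surjective and $\rho(H)\ge c$.*

*(c) On $X\times X$ there is a monotone operator, coercive on a closed convex cone, for which the range of (1.2) is not dense.*

*No space with $\dim X^{**}/X\le1$ satisfies (a).*

PROOF: Apply Theorem 5 with $\mathcal D$ the space of skew forms on $\mathbb R^2$. The defect of a skew operator is symmetric and lies in $\mathcal D$, so it is zero. Some operator has a non-zero defect, and hence so does its symmetric part. This proves (a), and (b) follows from Corollary 4(b).

By Corollary 4(c), some skew operator $A$ on $X\times X$ is not admissible, so that $\mu(A)>0$. Theorem 3(b) now gives (c).

Finally, a space of dimension at most one carries no non-zero skew form. If $\dim X^{**}/X\le1$, every symmetric operator therefore has zero defect. □

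For this $X$, every continuous linear monotone operator has a monotone adjoint. This follows from part (a), together with Lemma 2(b) for $K=X$ and $c=0$. Thus a conjugate monotone space need not have (w), and its square need not be conjugate monotone.

### 3.2 The Cone of Admissible Operators

When (LS) fails, the admissible skew operators still form a convex cone. For quasi-reflexive spaces we can say exactly which cones arise.

**COROLLARY 11:** *Let $X$ be quasi-reflexive of order $n\ge1$, and fix a basis of $X^{**}/X$. The defect identifies the skew operators, modulo the weakly compact ones, with a linear space $\mathcal S$ of symmetric $n\times n$ matrices. The admissible operators correspond to the positive semidefinite members of $\mathcal S$. Conversely, every linear space $\mathcal S$ of symmetric $n\times n$ matrices arises in this way from some separable $X$.*

PROOF: The direct assertions are Proposition 1 and Corollary 4(a). For the converse, apply Theorem 5 with $\mathcal D=\mathcal S$. Symmetric operators on the resulting space have zero defect, so each member of $\mathcal S$ is the defect of a skew operator. □

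*Example 3:* Let $\mathcal S$ consist of the symmetric $2\times2$ matrices of trace zero. The corresponding space has skew operators which are not weakly compact, and none of them is admissible. If instead $\mathcal S$ consists of the multiples of the identity, then for each skew $A$ which is not weakly compact, exactly one of $A$ and $-A$ is admissible.
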